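# Can a prior absolve SIN? Bayesian tree estimation under 'no common mechanism' for symmetric substitution models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When every site has its own branch lengths ('no common mechanism', NCM), maximum likelihood estimation of a tree is statistically inconsistent. We ask whether integrating the branch lengths against a prior can remove this inconsistency (SIN), even though the true lengths are arbitrary and are not drawn from that prior. We work with the symmetric $r$-state model. Priors that treat all taxa and all branches alike always fail, and for two states every prior fails. However, for every $r\ge3$ (including Jukes–Cantor) and every number of taxa, we construct one prior weighting of branch lengths, used independently at each site, whose posterior is consistent for all NCM data. For branch lengths in a fixed range, its most probable tree is correct with high probability from polynomially many sites. For up to seven taxa the weighting can be a probability distribution on each tree. For more taxa its total mass may depend on tree shape, and for data with a uniform root state this dependence can be absorbed into a prior on that state. We also characterize all the consistent weightings.

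## 1. Introduction

Statistical inconsistency (SIN) is the failure of a method to settle on the correct tree as data accumulate. It is a particular danger under 'no common mechanism' (NCM) models, in which each site brings new branch lengths with it. For the symmetric $r$-state model $N_r$, maximum likelihood (ML) under NCM coincides with maximum parsimony (Tuffley and Steel, 1997). It therefore inherits the inconsistency found by Felsenstein (1978).

Steel (2011) asked whether any method escapes. He showed that none does for two states, and that linear invariants do for four. He also discussed Bayesian NCM models, in which the branch lengths at each site are integrated out against a prior. These are consistent if the lengths really are sampled from that prior, but that assumption restores a common mechanism.

This leaves open whether a Bayesian analysis can be consistent under NCM itself. Here we show that, for $N_r$ with $r\ge3$, it can, on any number $n$ of taxa. The weighting of branch lengths is fixed in advance, has no parameters to be estimated, and uses no bounds on the true lengths. For $n\ge8$ our construction carries a normalizing constant that may depend on tree shape. We show how to accommodate this constant, but do not determine whether it can always be eliminated.

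We first review earlier work and set up the model. Theorem 1 gives the main positive and negative results, Theorem 2 describes all the consistent priors, and Theorem 3 bounds the sequence length. The proofs are in the Appendix.

## 2. Some reasons to hope, and to doubt, that a prior can help

NCM is an incidental parameter problem in the sense of Neyman and Scott (1948). One classical remedy is to estimate the whole distribution of the nuisance parameters (Kiefer and Wolfowitz, 1956). On trees this means fitting exponentially many mixture weights. Another is to integrate against a well-chosen prior. In panel data this gives consistency for some special models (Lancaster, 2002), while the general theory aims at reducing bias (Arellano and Bonhomme, 2009).

The phylogenetic evidence has been discouraging. Goloboff (2003) examined integration over branch lengths, and Huelsenbeck et al. (2008) used independent gamma priors for every branch at every site. Both found behaviour resembling parsimony. Wu et al. (2008) obtained consistency in a related model, but with site-specific rates that are actually random. Nor is ML rescued by sharing branch lengths within blocks of any fixed size (Roch et al., 2019).

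The positive results come from linear invariants (Lake, 1987; Steel and Fu, 1995; Casanellas and Steel, 2017) and the associated linear tests (Štefankovič and Vigoda, 2007). Zhang et al. (2025) sum quartet scores of this kind to obtain a criterion for whole trees, and such a sum will be the leading term in our construction. But these scores are not given as likelihoods. The difficulty is to find a consistent score that is exactly the logarithm of a mixture of the model's own distributions, simultaneously on every tree.

## 3. Integrated likelihood under NCM

### 3.1. The $N_r$ model and convex partitions

Throughout, trees are unrooted and binary, with leaf set $X=\{1,\dots,n\}$, where $n\ge4$. Distributions on site patterns $x\in\{1,\dots,r\}^X$ are written as densities relative to the uniform distribution, and

$$\langle f,g\rangle=r^{-n}\sum_x f(x)g(x).$$

Give each edge $e$ of $T$ a length $\lambda_e\in(0,\infty)$, and put $\theta_e=e^{-\lambda_e}$. The $N_r$ model has the following familiar description (see Matsen et al., 2008; Casanellas and Steel, 2017). Keep each edge independently with probability $\theta_e$, and give each resulting component an independent uniform state.

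The components induce a partition $\sigma$ of $X$. This partition is *convex* on $T$, meaning that the subtrees spanned by its blocks are vertex-disjoint. Let $\mathcal C(T)$ be the set of convex partitions. Let $u_\sigma$ be the pattern density obtained by giving the blocks of $\sigma$ independent uniform states. The pattern density of the model is then

$$p_{T,\lambda}=\sum_{\sigma\in\mathcal C(T)}P_\lambda(\sigma)\,u_\sigma ,\tag{1}$$

where every $P_\lambda(\sigma)$ is positive. Write $F_\sigma$ for the set of edges in the subtrees spanned by the blocks of $\sigma$. Then $p_{T,\lambda}\to u_\sigma$ as the lengths tend to $0$ on $F_\sigma$ and to $\infty$ elsewhere.

Under NCM–$N_r$ the sites are independent, and site $i$ has its own vector of lengths $\lambda^{(i)}$. Under the common mechanism model CM–$N_r$ these vectors are all equal.

### 3.2. Site priors

A *site prior* assigns to each tree $T$ a measure $\mu_T$ on its branch lengths, with total mass $0<c_T<\infty$. For $k$ sites, the joint prior on $(T,\lambda^{(1)},\dots,\lambda^{(k)})$ is proportional to $\prod_i\mu_T(d\lambda^{(i)})$. Put

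$$q_T=\int p_{T,\lambda}\,\mu_T(d\lambda),\qquad s_T=\log q_T .$$

The posterior probability of $T$, given patterns $x^{(1)},\dots,x^{(k)}$, is proportional to $\exp\sum_i s_T(x^{(i)})$.

A site prior is *normalized* if every $c_T$ equals $1$. This is the usual Bayesian NCM model, with equally likely trees. In general, the implied prior probability of $T$ is proportional to $c_T^k$. A site prior is *label-invariant* if it is unchanged by relabelling the taxa, in which case $c_T$ depends only on the shape of $T$.

We adapt the definition of consistency in Steel (2011).

**Definition.** A site prior is *consistent for NCM data* if the following holds. For every tree $T$, every compact set $D$ of positive branch length vectors, and every sequence $\lambda^{(i)}\in D$, the posterior probability of $T$ tends to $1$ in probability. Consistency for CM data requires this only for constant sequences.

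### 3.3. What 'kissing' demands of a prior

If $\sigma$ is convex on both $T$ and $T'$, then $u_\sigma$ is a limit of distributions on each tree. In Steel's terminology, the two models kiss there. A consistent prior must give the two trees exactly the same expected score at every such point. Any discrepancy, however small, produces a zone of inconsistency nearby. For this reason it is not enough to make an integrated likelihood approximate a linear invariant.

## 4. Which priors lead to SIN?

**Theorem 1.** *Consider the $N_r$ model on $n\ge4$ taxa.*

**i. [Inconsistency of the usual priors]** *Let $r\ge2$, and take a label-invariant site prior. Suppose that on each tree the branch lengths are either exchangeable, or independent with identically distributed pendant lengths. Then there is a tree, and an open set of branch lengths on it, for which CM data drive the posterior probability of the true tree to $0$.*

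**ii. [Inconsistency for two states]** *If $r=2$, no site prior is consistent, even for CM data.*

**iii. [Consistency for three or more states]** *If $r\ge3$, there is a label-invariant site prior that is consistent for NCM data. Each $\mu_T$ is a finite positive combination of distributions with independent exponential branch lengths, and so has a positive density everywhere.*

**iv. [Normalization]** *Let $r\ge3$.*

* *(a) For $n\le7$, the prior in (iii) can be chosen to be normalized.*
* *(b) For any $n$, root the trees at taxon $1$ and treat the root state at each site as a further parameter. There are distributions $\rho_T$ on the states such that the probability priors $(\mu_T/c_T)\times\rho_T$, used independently at each site with equally likely trees, are consistent for NCM data with uniform root states.*
* *(c) For any $n$ and any given $0<f<g<\infty$, some normalized site prior is consistent for all NCM data with branch lengths in $[f,g]$.*

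Part (i) covers independent and identically distributed gamma or uniform lengths, with or without a random rate for each site, when the hyperparameters are fixed.

The proof of (iii) has two steps. We first construct a direction, starting from the uniform pattern distribution, that points into the interior of the set of mixtures on each tree and meets all the kissing conditions to first order. This uses the fact that certain counts of convex partitions are independent of tree shape. We then solve the kissing conditions exactly along that direction.

### 4.1. Describing all the consistent priors

Let $B_n$ denote the number of partitions of $X$.

**Theorem 2.** *Consider the $N_r$ model on $n\ge4$ taxa.*

**i. [Criterion]** *For $r\ge2$, a site prior is consistent for NCM data if and only if it is consistent for CM data. Both hold if and only if there is a real function $\ell$ on the partitions of $X$ such that, for all $T$,*

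$$\langle u_\sigma,s_T\rangle=\ell(\sigma)\ \text{ if }\sigma\in\mathcal C(T),\qquad \langle u_\sigma,s_T\rangle\le\ell(\sigma)\ \text{ otherwise},\tag{2}$$

*and, whenever $T'\ne T$, some $\sigma\in\mathcal C(T)$ has $\langle u_\sigma,s_{T'}\rangle<\ell(\sigma)$.*

**ii. [Degrees of freedom]** *For $r\ge3$, the function $\ell$ determines every $q_T$. The functions $\ell$ that arise from consistent site priors form a set with non-empty interior in $\mathbb R^{B_n}$.*

**iii. [The masses cannot be prescribed freely]** *For $r\ge3$ and $n\ge7$, the mass vectors $(c_T)_T$ of consistent site priors form a set of Lebesgue measure zero.*

**Example 4.1.** Take four taxa, $r\ge3$ and a label-invariant prior. Let $T=12|34$ and $T'=13|24$, and write $q=q_T$. By symmetry, the trees can differ in score only on patterns with exactly one or exactly two pairs of agreeing taxa.

If $\{1,2\}$ is the only non-singleton block of $\sigma$, then $\langle u_\sigma,s_T-s_{T'}\rangle$ is a positive multiple of

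$$\log\frac{q(1122)}{q(1212)}+(r-2)\log\frac{q(1123)}{q(1213)} .$$

The other partitions convex on both trees give a multiple of this quantity or zero. The partition $12|34$ gives a positive multiple of the first logarithm. So the prior is consistent precisely when

$$\frac{q(1122)}{q(1212)}=\left(\frac{q(1213)}{q(1123)}\right)^{r-2}>1 .\tag{3}$$

Thus a consistent prior must regard an isolated agreement between two taxa as *more* likely when they are not sisters. In other words, it must expect sites from the Felsenstein zone.

All such priors return the same most probable tree. They choose the tree $ab|cd$ that maximizes

$$(r-2)N_{ab|cd}-N_{ab}-N_{cd}.$$

Here $N_{ab|cd}$ counts the sites with $x_a=x_b\ne x_c=x_d$, and $N_{ab}$ counts those at which $a,b$ is the only agreeing pair.

For a Jukes–Cantor example, take $q=\sum w_\sigma u_\sigma$ with the following weights, indexed by the non-singleton blocks of $\sigma$.

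| Blocks | none | $12$ or $34$ | $13$, $14$, $23$ or $24$ | both $12$ and $34$ | one of size 3 or 4 |
|---|---|---|---|---|---|
| $w_\sigma$ | 16 | 4 | 12 | 25 | 1 |

Then (3) reads $448/112=(64/32)^2$. By Lemma 7.4, this $q$ arises from a prior with a positive density, which can be rescaled to have mass $1$.

## 5. Measuring the amount of data required

The prior of Theorem 1(iii) is chosen without reference to the true branch lengths. Even so, it gives an explicit guarantee for every range of them.

**Theorem 3.** *For $r\ge3$ and $n\ge4$, the prior in Theorem 1(iii) can be chosen so that the following holds for all $0<f\le g$ and $0<\eta<1$. Suppose that $k$ sites evolve under NCM–$N_r$, with all branch lengths at most $g$ and all interior branch lengths at least $f$. If*

$$k\ \ge\ \frac{2r^4\,n^{8+12g}}{(1-e^{-f})^2}\left(n\log(2n)+\log\frac1\eta\right),$$

*then, with probability at least $1-\eta$, the true tree is the unique tree of highest posterior probability.*

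We have not tried to optimize the exponent of $n$. The order $f^{-2}$ for a short interior branch is required by every method, even under a common mechanism (Steel and Székely, 2002; Fischer and Steel, 2009).

Theorem 3 concerns which tree ranks first. The differences between our scores $s_T$ are small, so many more sites may be needed before the posterior probability of that tree is close to $1$.

## 6. Concluding comments

For $N_r$ with at least three states, the abundance of parameters under NCM does not force integrated likelihood into SIN, and the prior need not be a true description of the sites. What matters is whether it satisfies the finite system in Theorem 2(i). Among the $N_r$ models, a consistent site prior exists exactly when a consistent method of any kind exists for every $n$, namely when $r\ge3$.

The priors constructed here are not biologically realistic. They have exponentially many components, and put most of their weight on nearly saturated sites. Example 4.1 shows that, on four taxa at least, less extreme choices are available.

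One question remains unresolved: for $n\ge8$, is there a *normalized* prior on branch lengths alone that is consistent for all NCM data? Theorem 2(iii) shows that almost all prescribed masses are unattainable, but it does not decide the case of equal masses. It would also be of interest to treat unequal base frequencies and the Kimura two-parameter model.

## 7. Appendix: Technical details

Write $\tau\le\sigma$ if $\tau$ refines $\sigma$. Let $\hat0$ be the partition into singletons, so that $u_{\hat0}=1$. Let $j(\sigma)$ be the number of non-singleton blocks of $\sigma$, and let $m(\sigma)$ be the number of taxa in those blocks. Every partition is convex on some tree, and a partition with $j\le1$ is convex on every tree. Let $L_T$ be the span of $\{u_\sigma:\sigma\in\mathcal C(T)\}$.

Put $K(y,z)=r\,\mathbf 1[y=z]-1$. Then

$$p_{T,\lambda}(x)=\mathbb E\prod_{e=vw}\bigl(1+\theta_eK(x_v,x_w)\bigr),\tag{4}$$

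where $\mathbb E$ averages over independent uniform states at the interior vertices. For $\sigma\in\mathcal C(T)$, define

$$b_\sigma(x)=\mathbb E\prod_{vw\in F_\sigma}K(x_v,x_w).$$

This function depends on $T$ as well as on $\sigma$.

**Lemma 7.1** (Hoeffding, 1963). *Let $Y_1,\dots,Y_k$ be independent, with $|Y_i|\le M$ and with means at least $\Delta$. For $y<\Delta$,*

$$\mathbb P\Bigl(\sum_iY_i\le ky\Bigr)\le\exp\bigl(-k(\Delta-y)^2/(2M^2)\bigr).$$

For $r=4$, the indexing by subforests in the next lemma goes back to Steel and Fu (1995).

**Lemma 7.2.** *Let $r\ge3$. For $\sigma\in\mathcal C(T)$,*

$$u_\sigma=\sum_{\tau\in\mathcal C(T),\ \tau\le\sigma}b_\tau .\tag{5}$$

*The functions $b_\sigma$ are orthogonal, with*

$$\langle b_\sigma,b_\sigma\rangle=(r-1)^{j(\sigma)}(r-2)^{m(\sigma)-2j(\sigma)}.\tag{6}$$

*In particular, $\{b_\sigma\}$ and $\{u_\sigma\}$, indexed by $\mathcal C(T)$, are both bases of $L_T$.*

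*Proof.* Expand (4) as a sum over edge sets $F$. A term vanishes if some interior vertex meets exactly one edge of $F$, because $K$ has mean zero in each argument. The remaining sets are exactly the $F_\tau$ with $\tau\in\mathcal C(T)$. Also, $F_\tau\subseteq F_\sigma$ if and only if $\tau\le\sigma$. Setting $\theta=1$ on $F_\sigma$ and $\theta=0$ elsewhere gives (5).

For kernels $M,N$, put $(M*N)(y,y')=r^{-1}\sum_zM(y,z)N(z,y')$. Writing $K^2$ for the pointwise square, we have

$$K*K=K,\qquad 1*1=1,\qquad K*1=1*K=0,\qquad K^2=(r-1)+(r-2)K.\tag{7}$$

Fix $\sigma,\tau\in\mathcal C(T)$, and root $T$ at taxon $1$. Let $R_e^\sigma$ be $K$ if $e\in F_\sigma$, and $1$ otherwise. Let $f_e^\sigma(y)$ be the product of these kernels over $e$ and the edges below it, with state $y$ at the upper end of $e$, averaged over the interior states below $e$. Let $G_e(y,y')$ be the average of $f_e^\sigma(y)f_e^\tau(y')$ over the leaf states below $e$.

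If $e$ ends in a leaf, then $G_e=R_e^\sigma*R_e^\tau$. If $e$ has child edges $e'$ and $e''$, then

$$G_e=R_e^\sigma*(G_{e'}G_{e''})*R_e^\tau .$$

By (7) and induction, $G_e=0$ if $F_\sigma$ and $F_\tau$ differ at or below $e$. Otherwise $G_e$ is a multiple of $R_e^\sigma$. The multiplier is the product of those for $e'$ and $e''$, with an extra factor when both of these edges lie in $F_\sigma$. That factor is $r-2$ if $e\in F_\sigma$, and $r-1$ if not.

Finally, $\langle b_\sigma,b_\tau\rangle$ is the mean of $G_e(y,y)$ for the edge $e$ at taxon $1$. This contributes a factor $K(y,y)=r-1$ if $e\in F_\sigma$. So the inner product is zero unless $\sigma=\tau$. When $\sigma=\tau$, each component of $F_\sigma$ contributes $r-1$, and each of the $m-2j$ vertices of degree three in $F_\sigma$ contributes $r-2$. This proves (6). The last assertion follows because (5) is triangular. ∎

The next lemma rests on a recursion of Kelk and Stamoulis (2017).

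**Lemma 7.3.** *Let $\sigma\in\mathcal C(T)$. The number of $\tau\in\mathcal C(T)$ with $\tau\le\sigma$ and with given values of $m(\tau)$ and $j(\tau)$ depends only on the block sizes of $\sigma$, and not on $T$.*

*Proof.* We first show that the number of singleton-free convex partitions with $j$ blocks is the same number $N(m,j)$ for all binary trees with $m$ leaves. This is clear for $m\le3$.

For a larger tree, choose a cherry $\{a,b\}$. In a singleton-free convex partition, $a$ and $b$ share a block, since the subtrees of their blocks both contain their common neighbour. If that block is $\{a,b\}$, delete both leaves; otherwise delete $b$. These operations are bijections onto the singleton-free convex partitions of the two smaller trees, with $j-1$ and $j$ blocks respectively. By induction the count is $N(m-2,j-1)+N(m-1,j)$, whatever the tree.

A convex refinement of $\sigma$ is specified by choosing, independently within each block, a subset $A$ and a singleton-free convex partition of the induced tree $T|A$. The lemma follows. ∎

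**Lemma 7.4.** *Suppose that $q=\sum_{\sigma\in\mathcal C(T)}w_\sigma u_\sigma$, with every $w_\sigma>0$. Then $q=\int p_{T,\lambda}\,\mu_T(d\lambda)$ for a finite positive combination $\mu_T$ of distributions with independent exponential branch lengths.*

*Proof.* Let $\nu_{\sigma,N}$ give the edges independent exponential lengths, with mean $1/N$ on $F_\sigma$ and mean $N$ elsewhere. The matrix $A_N(\tau,\sigma)=\int P_\lambda(\tau)\,\nu_{\sigma,N}(d\lambda)$ tends to the identity as $N\to\infty$. So for large $N$ the vector $\alpha=A_N^{-1}w$ is positive. By (1), $\mu_T=\sum_\sigma\alpha_\sigma\nu_{\sigma,N}$ has the required property. ∎

The last lemma is in the spirit of information projections (Csiszár, 1975).

**Lemma 7.5.** *For $r\ge3$, the map*

$$\Psi_T:\{q\in L_T:q>0\}\to\mathbb R^{\mathcal C(T)},\qquad \Psi_T(q)=\bigl(\langle u_\sigma,\log q\rangle\bigr)_\sigma$$

*is an analytic diffeomorphism onto an open set, and $\Psi_T(1)=0$.*

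*Proof.* If $\Psi_T(q)=\Psi_T(q')$, then $\log q-\log q'$ is orthogonal to $L_T$. Hence $\langle q-q',\log q-\log q'\rangle=0$, which forces $q=q'$. Similarly, if $v\in L_T$ lies in the kernel of the derivative at $q$, then $\langle v,v/q\rangle=0$, so $v=0$. The dimensions agree by Lemma 7.2, and the inverse function theorem applies. ∎

### 7.1. Proof of Theorem 2(i)

Consider the condition

$$\langle p_{T,\lambda},s_T-s_{T'}\rangle>0\quad\text{for all }T\ne T'\text{ and all }\lambda.\tag{8}$$

Suppose that it holds. On a compact set of lengths, the left side is at least some $\Delta>0$. By Lemma 7.1, the log posterior odds of $T$ against each $T'$ exceed $k\Delta/2$ with probability tending to $1$. This gives consistency for NCM data, and hence for CM data.

Suppose instead that (8) fails at $(T,T',\lambda)$. Under CM data from $(T,\lambda)$, the log odds form a random walk with non-positive drift. By the central limit theorem (or trivially, if its steps are constant), the probability that this walk is positive does not tend to $1$. So (8) is equivalent to both forms of consistency.

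By (1), and because each $u_\sigma$ with $\sigma\in\mathcal C(T)$ is a limit of the $p_{T,\lambda}$, condition (8) is equivalent to the following. For all $T\ne T'$, we have $\langle u_\sigma,s_T-s_{T'}\rangle\ge0$ for every $\sigma\in\mathcal C(T)$, with at least one inequality strict. This is the stated criterion, with $\ell(\sigma)=\max_T\langle u_\sigma,s_T\rangle$. ∎

### 7.2. Proof of Theorem 1

*Part (i):* Let $T$ be a caterpillar with a cherry $\{a,b\}$. Let $e_0$ be the interior edge at this cherry, and let $v$ be its other endpoint. Let $c$ be a leaf adjacent to $v$, and let $e$ be the third edge at $v$. Obtain $T'$ by exchanging $b$ and $c$. By label-invariance, $q_{T'}(x)$ equals $q_T$ evaluated at $x$ with $x_b$ and $x_c$ exchanged.

Let $\sigma$ have $\{a,b\}$ as its only non-singleton block. It suffices to prove that

$$\langle u_\sigma,s_T-s_{T'}\rangle>0.\tag{9}$$

Indeed, $\sigma\in\mathcal C(T')$, so (9) gives $\langle p_{T',\lambda},s_T-s_{T'}\rangle>0$ for an open set of $\lambda$. For those lengths the law of large numbers sends the posterior probability of $T'$ to $0$.

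Only patterns with $x_a=x_b\ne x_c$ contribute to (9), and they have equal weights. Call the two states involved $1$ and $2$, and fix the states of the other leaves. On $e_0$, write the kernel as $\theta_0\,r\mathbf 1[y=z]+(1-\theta_0)$. This splits the density into a term with $e_0$ contracted and a term with $e_0$ cut.

*Exchangeable lengths.* Condition on the state $y$ at the far end of $e$. We may average over the permutations of $\theta_a,\theta_b,\theta_c,\theta_e$, where $\theta_a$ denotes the parameter of the pendant edge at $a$. After this averaging, the contracted term is the same for $(x_a,x_b,x_c)=(1,1,2)$ and $(1,2,1)$. Put $\alpha=\theta_a\theta_b$ and $\beta=\theta_c\theta_e$. The cut terms differ by

$$\bigl(1+(r-1)\alpha\bigr)\bigl(1+\beta K(2,y)\bigr)-(1-\alpha)\bigl(1+\beta K(1,y)\bigr),$$

multiplied by a non-negative factor that does not involve these four parameters.

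For $y=1$ this expression is $r(\alpha-\beta)$, which averages to zero. For $y\ne1$ it is positive. Hence $q_T(x)\ge q_{T'}(x)$ whenever $x_a=x_b$. The inequality is strict when $x_a=x_b=1$ and all other leaves have state $2$. This gives (9).

*Independent lengths.* By (4), $q_T/c_T$ is an $N_r$ density with each edge parameter replaced by its mean. Let $\theta$ be the common pendant mean, let $\theta_0$ now denote the mean on $e_0$, and put $N_i(z)=1+\theta K(z,i)$. Let $M(z)>0$ be the density of the other leaf states, given state $z$ at $v$. With $z$ uniform, put

$$S_i=\theta_0\,\mathbb E[MN_1N_2N_i],\qquad Y_i=(1-\theta_0)\,\mathbb E[MN_i]\qquad(i=1,2).$$

Both $S_1-S_2$ and $Y_1-Y_2$ are positive multiples of $M(1)-M(2)$. Therefore $S_1Y_1+S_2Y_2\ge S_1Y_2+S_2Y_1$. Taking $\alpha=1+(r-1)\theta^2$ and $\beta=1-\theta^2<\alpha$, we obtain

$$(S_1+\alpha Y_2)(S_2+\alpha Y_1)>(S_1+\beta Y_1)(S_2+\beta Y_2).$$

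The left side is the product of $q_T/c_T$ over the two patterns with $(x_a,x_b,x_c)=(1,1,2)$ and $(2,2,1)$. The right side is the same product for $T'$. Since $c_T=c_{T'}$, taking logarithms and summing gives (9).

*Part (ii):* Code the two states as $\pm1$. Every $p_{T,\lambda}$ is invariant under $x\mapsto-x$. It therefore lies in the span of the functions $\chi_A=\prod_{a\in A}x_a$ with $|A|$ even.

The partition whose only non-singleton block is $B$ has density $\sum\chi_A$, summed over the even subsets $A$ of $B$. By triangularity, the $u_\sigma$ with $j(\sigma)\le1$ span all the even $\chi_A$. These partitions are convex on every tree. So (2) would force $\langle p_{T,\lambda},s_T-s_{T'}\rangle=0$, contradicting (8).

*Part (iii):* Fix $n$ and $r\ge3$. We will choose a large number $t>1$, then a small $\delta>0$, and then a small $\epsilon>0$. There are finitely many trees and partitions, so each choice can be made for all of them at once. Define

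$$h_T=\sum_{\tau\in\mathcal C(T),\ \tau\ne\hat0}\delta^{m(\tau)}\,t^{j(\tau)}\,b_\tau\ \in L_T .\tag{10}$$

*Step 1: the scores $h_T$ tie wherever trees kiss.* For $\sigma\in\mathcal C(T)$, Lemma 7.2 gives

$$\langle u_\sigma,h_T\rangle=\sum_{\substack{\tau\in\mathcal C(T)\\ \hat0\ne\tau\le\sigma}}\delta^{m(\tau)}t^{j(\tau)}(r-1)^{j(\tau)}(r-2)^{m(\tau)-2j(\tau)} .$$

By Lemma 7.3, this depends only on the block sizes of $\sigma$. Call it $\ell_0(\sigma)$. This defines $\ell_0$ on all partitions, and $\ell_0(\hat0)=0$. Applying Lemmas 7.2 and 7.3 with the one-block partition also shows that

$$\langle h_T,h_T\rangle\ \text{ is independent of }T.\tag{11}$$

*Step 2: the mixture coefficients are positive.* Write $h_T=\sum_{\sigma\in\mathcal C(T)}v_{T,\sigma}u_\sigma$. Let $\operatorname{M\ddot ob}_T$ be the Möbius function of $(\mathcal C(T),\le)$. By (5), for $\sigma\ne\hat0$,

$$v_{T,\sigma}=\sum_{\tau\in\mathcal C(T),\ \tau\ge\sigma}\operatorname{M\ddot ob}_T(\sigma,\tau)\,\delta^{m(\tau)}t^{j(\tau)}.\tag{12}$$

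If $\tau>\sigma$, then either $m(\tau)>m(\sigma)$, or else $m(\tau)=m(\sigma)$ and $j(\tau)<j(\sigma)$. So, as $\delta\to0$, the ratio $v_{T,\sigma}/\delta^{m(\sigma)}$ tends to a monic polynomial in $t$ of degree $j(\sigma)$. Fix $t>1$ so large that all these polynomials are positive. Then, for small $\delta$,

$$v_{T,\sigma}>0\quad\text{for all }T\text{ and all }\sigma\in\mathcal C(T)\setminus\{\hat0\}.\tag{13}$$

*Step 3: a tree loses on every partition that is not convex on it.* The terms of (10) with $m(\tau)\le3$ do not depend on $T$, because $K*K=K$ allows vertices of degree two to be suppressed.

Write $K_{ab}=K(x_a,x_b)$. If $T$ displays $ab|cd$, then exactly two terms of (10) have non-singleton blocks covering precisely these four taxa. Their functions are

$$b_{ab|cd}=K_{ab}K_{cd},\qquad b_{abcd}=\frac1r\sum_y\prod_{i\in\{a,b,c,d\}}K(y,x_i)-K_{ab}K_{cd}.$$

Let $H_T$ be the sum of $K_{ab}K_{cd}$ over the quartet trees $ab|cd$ displayed by $T$, and put $\kappa=\delta^4(t^2-t)$. Then

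$$h_T-h_{T'}=\kappa(H_T-H_{T'})+O(\delta^5).\tag{14}$$

The value of $\langle u_\sigma,K_{ab}K_{cd}\rangle$ depends on the restriction of $\sigma$ to $\{a,b,c,d\}$. It equals:

* $0$, if the restriction has a singleton block;
* $(r-1)^2$, if the restriction is $abcd$ or $ab|cd$;
* $r-1$, if the restriction is $ac|bd$ or $ad|bc$.

Consequently, for $\sigma\in\mathcal C(T)$,

$$\langle u_\sigma,H_T-H_{T'}\rangle=(r-1)(r-2)\,d(\sigma,T').$$

Here $d(\sigma,T')$ counts the quartets $ab|cd$, with $a,b$ in one block of $\sigma$ and $c,d$ in another, that $T'$ does not display.

If $\sigma\notin\mathcal C(T')$, then the subtrees of $T'$ spanned by two of its blocks meet at an interior vertex. Each of those blocks contains two leaves whose path passes through that vertex, so $d(\sigma,T')\ge1$. Also, $(r-1)(r-2)\ge2$ and $|H_T-H_{T'}|\le r^2n^4/12$. By (14), we can therefore fix $\delta$ so small that (13) holds, together with

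$$\ell_0(\sigma)-\langle u_\sigma,h_{T'}\rangle\ge\tfrac32\kappa\ \text{ for }\sigma\notin\mathcal C(T'),\qquad |h_T-h_{T'}|\le\tfrac12\kappa r^2n^4.\tag{15}$$

*Step 4: an exact solution.* For small $\epsilon>0$, Lemma 7.5 allows us to define

$$q_T=\Psi_T^{-1}\bigl(\epsilon\,\ell_0|_{\mathcal C(T)}\bigr).$$

The equalities in (2) then hold exactly, with $\ell=\epsilon\ell_0$. By Step 1, the derivative of $\Psi_T$ at $1$ sends $h_T$ to $\ell_0|_{\mathcal C(T)}$. Hence

$$q_T=1+\epsilon h_T+O(\epsilon^2),\qquad s_T=\log q_T=\epsilon h_T+O(\epsilon^2).$$

In the basis $\{u_\sigma\}$, the coefficient of $u_{\hat0}$ in $q_T$ is $1+O(\epsilon)$. Every other coefficient is $\epsilon v_{T,\sigma}+O(\epsilon^2)$. By (13), all are positive for small $\epsilon$, so Lemma 7.4 supplies measures $\mu_T$ of the required form.

By (15), for small $\epsilon$ we also have

$$\ell(\sigma)-\langle u_\sigma,s_{T'}\rangle\ge\epsilon\kappa\ \text{ for }\sigma\notin\mathcal C(T'),\qquad |s_T-s_{T'}|\le\epsilon\kappa r^2n^4.\tag{16}$$

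If $T\ne T'$, then some split of $T$ is not a split of $T'$. This split lies in $\mathcal C(T)\setminus\mathcal C(T')$. So the criterion of Theorem 2(i) holds, and the prior is consistent.

Finally, $\ell_0$ depends only on block sizes. The construction therefore commutes with relabelling, provided that we use one value of $N$ for all trees in Lemma 7.4.

*Part (iv)(a):* For $n=4$ and $n=5$ there is only one tree shape. The masses are therefore equal, and can be rescaled to $1$.

For $n=6$ and $n=7$ there are two shapes, represented by a caterpillar $T$ and a tree $T'$ with three cherries. Let $\ell_1$ be the indicator of the partitions whose non-singleton blocks are exactly two triples. In Step 4, replace $\ell_0$ by $\ell_0+\zeta\ell_1$.

Let $g_T\in L_T$ be defined by $\langle u_\sigma,g_T\rangle=\ell_1(\sigma)$ for $\sigma\in\mathcal C(T)$. Then $s_T=\epsilon(h_T+\zeta g_T)+O(\epsilon^2)$, and $\langle1,s_T\rangle=0$ exactly. It follows that

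$$c_T=\langle1,e^{s_T}\rangle=1+\tfrac12\epsilon^2\langle h_T+\zeta g_T,\,h_T+\zeta g_T\rangle+O(\epsilon^3).\tag{17}$$

So $W(\epsilon,\zeta)=(c_T-c_{T'})/\epsilon^2$ extends analytically to a neighbourhood of $(0,0)$. By (11), $W(0,0)=0$. Moreover,

$$\frac{\partial W}{\partial\zeta}(0,0)=\sum_{\sigma\in\mathcal C(T)}v_{T,\sigma}\ell_1(\sigma)-\sum_{\sigma\in\mathcal C(T')}v_{T',\sigma}\ell_1(\sigma).$$

If $\ell_1(\sigma)=1$, then the only $\tau>\sigma$ with $m(\tau)=6$ is obtained by merging the two triples. By (12), each such $\sigma$ contributes $\delta^6(t^2-t)+O(\delta^7)$ to its sum.

A set of six taxa supports one such convex partition if it induces a caterpillar, and none otherwise. So $T$ has $\binom n6$ of these partitions, and $T'$ has fewer. The derivative is therefore non-zero if $\delta$ was chosen small enough.

The implicit function theorem now gives $\zeta(\epsilon)=O(\epsilon)$ with $c_T=c_{T'}$. With this choice we still have $q_T=1+\epsilon h_T+O(\epsilon^2)$ on every tree. The rest of Step 4 applies with $\ell=\epsilon(\ell_0+\zeta\ell_1)$. All the masses are now equal, and we rescale them to $1$.

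*Part (iv)(b):* Put $c=\max_Tc_T$. As $\rho$ ranges over the positive distributions on states, $r^{-1}\sum_y\log(r\rho(y))$ takes every value in $(-\infty,0]$. Choose $\rho_T$ so that this value is $\log(c_T/c)$.

Under the prior $(\mu_T/c_T)\times\rho_T$, the integrated pattern density is $r\rho_T(x_1)\,q_T(x)/c_T$. If the data density $p$ has a uniform marginal at taxon $1$, then the expected logarithm of this density is $\langle p,s_T\rangle-\log c$. The expected differences between trees are thus unchanged, and the first paragraph of Section 7.1 gives consistency.

*Part (iv)(c):* Let $\gamma>0$ be the minimum of $P_\lambda(\sigma)$ over all trees, all their convex partitions, and all lengths in $[f,g]$. By (1), (2) and (16), on this range,

$$\langle p_{T,\lambda},s_T-s_{T'}\rangle\ge\epsilon\kappa\gamma .$$

By (17) with $\zeta=0$, normalizing the measures changes the left side by $O(\epsilon^2)$. So it stays uniformly positive when $\epsilon$ is small, and Lemma 7.1 applies. ∎

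### 7.3. Proof of Theorem 2(ii) and (iii)

By (1), any site prior has $q_T\in L_T$ and $q_T>0$. If it is consistent, then (2) and Lemma 7.5 give $q_T=\Psi_T^{-1}(\ell|_{\mathcal C(T)})$.

At the function $\ell$ constructed in Step 4, all the mixture coefficients are positive and all the inequalities in (2) are strict. These are finitely many open conditions on $\ell$. By Lemma 7.4 and Theorem 2(i), every nearby function also comes from a consistent prior. This proves (ii).

The map $\ell\mapsto\bigl(\langle1,\Psi_T^{-1}(\ell|_{\mathcal C(T)})\rangle\bigr)_T$ is smooth on an open subset of $\mathbb R^{B_n}$. Its image contains the mass vector of every consistent prior. It therefore suffices to show that, for $n\ge7$, $B_n$ is less than the number $(2n-5)!!$ of trees.

For $n=7$ these numbers are $877$ and $945$. On passing from $n$ to $n+1$, the first is multiplied by at most $n+1$, and the second by $2n-3\ge n+1$. This proves (iii). ∎

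### 7.4. Proof of Theorem 3

We use the prior constructed in Step 4, and the following result of Erdős et al. (1999). For each interior edge of a binary tree $T$, select from each of the four adjacent subtrees a leaf that is the fewest edges away, breaking ties by smallest label. Then $T$ is the only binary tree that displays all the resulting quartet trees.

Let $T$ be the true tree, and let $T'\ne T$. Choose one of these quartets $ab|cd$ that $T'$ does not display, and let $e$ be its central edge. A rooted binary subtree with $m$ leaves has a leaf within $\log_2m$ edges of its root. If the four subtrees have $n_1,\dots,n_4$ leaves, then the paths from $a$ to $b$ and from $c$ to $d$ together have at most

$$\sum_{i=1}^4\log_2(2n_i)\le4\log_2n$$

edges, since $n_1+\dots+n_4=n$.

If both paths are kept and $e$ is deleted, then the random partition in (1) is not convex on $T'$. At each site, this event has probability at least

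$$(1-e^{-f})\,e^{-4g\log_2n}\ \ge\ (1-e^{-f})\,n^{-6g}=:\gamma .$$

By (1), (2) and (16), the score difference $s_T-s_{T'}$ at each site has mean at least $\epsilon\kappa\gamma$ and absolute value at most $\epsilon\kappa r^2n^4$. By Lemma 7.1, the probability that $T'$ has posterior probability at least that of $T$ is at most

$$\exp\left(-\frac{k\gamma^2}{2r^4n^8}\right).$$

There are fewer than $(2n)^n$ choices of $T'$, and a union bound completes the proof. ∎
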